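# Sample Complexity of Probability Objectives in Multistage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multistage stochastic programs that minimize the probability of exceeding a cost threshold or violating a constraint. The constraints are linear, integer variables are bounded, and the $T$ stages are linked by $d$ state variables. Let the data be stagewise independent with arbitrary unknown distributions. For $d\ge2$ and $\varepsilon$ at most a small constant times $d^{-2}$, the worst-case number of observations per stage needed for an $\varepsilon$-optimal policy is $d^T\varepsilon^{-2}$, up to factors polynomial in $d$, $T$ and the size of one stage. Sample average approximation attains this bound without assumptions on densities, moments or completeness of recourse. The lower bound holds for every method and needs no integer variables. It relies on constraints being evaluated exactly. With seven continuous state variables and coefficients of polynomial length, any method using subexponentially many observations can be forced to fail with probability near one although the optimum is near zero. For known distributions, distinguishing an optimum near zero from one near one is NEXP-hard.

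**Key Words.** Multistage stochastic programming, excess probability, mixed-integer optimization, sample complexity.

**AMS subject classifications.** 90C15, 90C11, 90C60, 68Q32.

## 1 Introduction

In a multistage stochastic program, decisions alternate with observations of random data. A risk averse decision maker may wish to minimize the probability that total costs exceed a threshold. Schultz [23] and Schultz and Tiedemann [24] developed structure, stability and algorithms for this objective in two stages. The multistage model is formulated at the end of [23], where the structure of its objective function and its numerical treatment are left for future research. Numerical work usually begins by replacing the distributions with finitely many observations. We ask whether this is justified in the multistage model, and how many observations are needed.

For expected costs, the classical sampling estimates lead to scenario trees whose size is exponential in the horizon $T$ ([25]). This does not mean that much data is needed. If the stages are independent, $N$ observations per stage already generate $N^T$ scenarios. Under Lipschitz assumptions, a number $N$ polynomial in $T$ suffices, also for a broad class of risk measures of total cost ([7]). For static Lipschitz problems over a box, integer requirements do not increase the sample complexity ([9]).

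Probability objectives need not be continuous, so these estimates do not apply. For one or two stages, sampling results covering discontinuities are available for chance constraints, integer recourse and incomplete recourse ([8, 12, 18, 20]). For several stages, there are feasibility estimates under a chain condition on the domains ([19]) and distribution-free bounds for particular classes of inventory policies ([29]). We are not aware of a distribution-free bound for the general model of [23].

We prove that, for independent stages linked by $d\ge2$ state variables, bounded integer variables, and small $\varepsilon$, the required number of observations per stage is
$$d^{\,T}\varepsilon^{-2}$$
up to polynomial factors (Conclusion 4.6). Thus the Monte Carlo rate always holds, but the amount of data grows exponentially with the horizon, and the base of the exponential is exactly the state dimension. For $d=1$ the growth is polynomial. The upper bound comes from a structural result that also holds for dependent data: all value functions are uniformly close to polyhedral step functions whose complexity does not depend on the distributions.

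The lower bound uses only continuous variables and at most two linear equations per stage. Over many stages, the probability objective can test whether a number with exponentially many digits behaves like an integer. A variant with seven bounded state variables and short coefficients gives an almost maximal gap between the optimum and what can be learned (Theorem 5.2). It also shows that the model with linear recourse is NEXP-complete (Theorem 5.4). For expectation-based models, the classical hardness results are #P-hardness in two stages and PSPACE-hardness in many stages with decision-dependent probabilities ([10, 15]). Our lower bounds concern exact constraints. For bounded states and coefficients, a fixed tolerance restores a polynomial sample size (Remark 5.5).

Several ideas come from other fields. Counting sign patterns is a standard tool of learning theory ([14]). The recursive description of very large numbers goes back to Fischer and Rabin [13], and the merging of claims by random combination to Lund, Fortnow, Karloff and Nisan [21]. Closest to our construction are the interactive protocols of Ivanov and de Rougemont [17], in which an additive verifier accesses exponentially much information in one real number, and the random folding of integer encodings in [6]. In our setting the whole verification has to be expressed by linear equations with independent random coefficients.

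Section 2 introduces the model and the tools we use. Section 3 treats the structure of the value functions. Section 4 proves the matching sample bounds, and Section 5 extends the lower bound to short coefficients and to computation.

## 2 Modeling

Let $\xi_1,\dots,\xi_T$ be finite-dimensional random vectors and put $\xi^t:=(\xi_1,\dots,\xi_t)$. Starting from a given $x_0$, a *policy* $x$ selects states $x_t\in\mathbb R^d$ as measurable functions of $\xi^t$. Stage $t$ is described by the system
$$A_t(\xi_t)x_{t-1}+B_t(\xi_t)x_t+W_t(\xi_t)y+W'_t(\xi_t)y'\ \ge\ h_t(\xi_t),\qquad y\in Y_t,\quad y'\in\mathbb R^{m'}.\tag{1}$$
It has at most $s$ rows, its coefficients are affine in $\xi_t$, and $Y_t$ is a nonempty finite set of integer vectors. We call $y,y'$ *local variables*. Integer states are obtained by equating components of $x_t$ and $y$. We speak of *linear recourse* if $Y_t=\{0\}$ for all $t$. Put
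$$\kappa:=2^s\max_t|Y_t|,$$
so that $\ln\kappa$ measures the size of one stage.

Let $\Gamma_t(\xi_t)$ be the set of pairs $(x_{t-1},x_t)$ for which (1) is solvable. Our problem is
$$Q^*:=\inf_x Q(x),\qquad Q(x):=\mathbb P\big((x_{t-1},x_t)\notin\Gamma_t(\xi_t)\text{ for some }t\big).\tag{2}$$
We call $1-Q(x)$ the *success probability*.

The multistage model (21) of [23] takes this form if the state holds the decisions needed later together with the accumulated cost. The threshold becomes one row of the last stage. An infeasible path is counted as exceeding the threshold, which makes no difference under relatively complete recourse. Conversely, add nonnegative slacks to (1), take their sum as the cost, and take the threshold zero. This turns (2) into an excess probability model with complete recourse. Hence our lower bounds apply to such models.

For $f:\mathbb R^d\to[0,1]$ define
$$(\mathcal B_{t,\xi_t}f)(x):=\inf\{f(x'):(x,x')\in\Gamma_t(\xi_t)\},\qquad\inf\emptyset:=1.$$
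This operator is nonexpansive in the supremum norm $\|\cdot\|$. Fix regular conditional distributions of the data. The dynamic programming equations are $V_{T+1}:=0$ and
$$g_t(\cdot,\xi^t):=\mathcal B_{t,\xi_t}V_{t+1}(\cdot,\xi^t),\qquad V_t(x,\xi^{t-1}):=\mathbb E\,[\,g_t(x,\xi^t)\mid\xi^{t-1}].\tag{3}$$
They are well defined, and $Q^*=V_1(x_0)$ ([5], Chapter 8). For deterministic $\xi_1$, the restriction of $V_2$ to feasible first-stage states is the function $Q^m_{\mathbb P}$ of [23]. Suprema of Borel functions over $x$ are universally measurable, which suffices for all expectations below.

Suppose now that the $\xi_t$ are independent with unknown laws $\mu_t$. A *rule* knows the system (1), receives $N$ independent observations from each $\mu_t$, and returns a policy $\hat x$. It may use randomization and unlimited computation. Let $N^*(d,T,\kappa,\varepsilon)$ be the least $N$ such that every model with state dimension $d$, horizon $T$ and $2^s\max_t|Y_t|\le\kappa$ admits a rule with
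$$\mathbb E\,Q(\hat x)\le Q^*+\varepsilon\qquad\text{for all }\mu_1,\dots,\mu_T.\tag{4}$$

Throughout, $c$ and $C$ denote positive absolute constants. We use three groups of known facts. For the first, see [11] and [22, Theorem 22.6]. An *elementary vector* of a subspace is a nonzero vector of minimal support. It is determined by its support up to a scalar.

**Proposition 2.1** *(i) Any $K$ affine functions on $\mathbb R^d$ realize at most $(2K+1)^d$ sign vectors in $\{-,0,+\}^K$.*

*(ii) A subspace $U\subseteq\mathbb R^K$ misses a product $I_1\times\dots\times I_K$ of nonempty real intervals if and only if some elementary vector $\lambda$ of $U^\perp$ satisfies $\sum_i\lambda_iI_i\subseteq(0,\infty)$.*

The next statement combines symmetrization with the finite maximal inequality and Dudley's entropy bound ([28], Sections 2.2 and 2.3).

**Proposition 2.2** *Let $G(x,\omega)\in[0,1]$ be Borel, let $\omega_1,\dots,\omega_N$ be i.i.d., and put*
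$$\Delta:=\sup_x\Big|\frac1N\sum_{j=1}^NG(x,\omega_j)-\mathbb E\,G(x,\omega_1)\Big|,\qquad\mathcal V:=\{(G(x,\omega_j))_{j=1}^N:x\in\mathbb R^d\}.$$

*(i) If $|\mathcal V|\le\mathcal N$ for every sample, then $\mathbb E\Delta\le\sqrt{8\ln(2\mathcal N)/N}$.*

*(ii) Equip $\mathbb R^N$ with the norm $(\frac1N\sum_jv_j^2)^{1/2}$. Suppose that, for every sample and $u\in(0,1]$, subsets of $\mathcal V$ with pairwise distances above $u$ have at most $\mathcal N(u)$ elements. Then $\mathbb E\Delta\le CN^{-1/2}\int_0^1\sqrt{\ln(2\mathcal N(u))}\,du$.*

Finally we need Chebyshev-type estimates ([26], Chapter 5) and a consequence of Ingham's theorem [16].

**Proposition 2.3** *(i) For integers $X\ge2$ there are at least $X/(3\ln 2X)$ primes in $(X,2X]$. The product of all primes up to $X$ is at most $4^X$.*

*(ii) For large $X$ and $X^{3/4}\le Y\le X$ there are at least $cY/\ln X$ primes in $[X,X+Y)$.*

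## 3 Structure

In this section the data may be dependent. We call $f:\mathbb R^d\to[0,1]$ a *$K$-step function* if $f(x)$ is determined by the signs of at most $K$ affine functions of $x$. Put
$$D:=1+d+\dots+d^T,\qquad\Lambda:=11\,\kappa\,T\,d\,D.$$

**Lemma 3.1** *If $f$ is a $K$-step function, then $\mathcal B_{t,\xi_t}f$ is a $\kappa(K+\kappa)^d$-step function for every $t$ and $\xi_t$.*

**Proof:** Fix $y\in Y_t$. By Farkas' lemma, solvability of (1) in $y'$ is described by one linear inequality for each extreme ray of $\{u\ge0:W_t'(\xi_t)^\top u=0\}$. Different extreme rays have different supports, so there are at most $2^s$ of them. Hence membership of $(x,x')$ in $\Gamma_t(\xi_t)$ is determined by the signs of $\kappa$ affine functions.

Append the $K$ functions of $x'$ that determine $f$. Write the whole list as $\alpha_i(x)+\beta_i^\top x'$, $i=1,\dots,\kappa+K$, where $\alpha_i$ is constant for $i>\kappa$. The value $(\mathcal B_{t,\xi_t}f)(x)$ depends only on which sign vectors of this list occur as $x'$ varies.

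A sign vector corresponds to sets $S_i$, each equal to $(-\infty,0)$, $\{0\}$ or $(0,\infty)$. Apply Proposition 2.1(ii) to $U=\{(\beta_i^\top x')_i:x'\in\mathbb R^d\}$ and $I_i=S_i-\alpha_i(x)$. The sign vector fails to occur exactly if
$$\sum_i\lambda_iS_i-\sum_i\lambda_i\alpha_i(x)\subseteq(0,\infty)$$
for some elementary vector $\lambda$ of $U^\perp$. The set $\sum_i\lambda_iS_i$ is $\{0\}$, an open half-line starting at zero, or $\mathbb R$. So this condition depends on $x$ only through the sign of $\sum_i\lambda_i\alpha_i(x)$.

The support of $\lambda$ indexes a minimal dependent family of the $\beta_i\in\mathbb R^d$ and therefore has at most $d+1$ elements. The function $\sum_i\lambda_i\alpha_i$ is constant unless the support contains an index $i\le\kappa$. The number of supports containing such an index is at most $\kappa\sum_{j\le d}\binom{K+\kappa-1}{j}\le\kappa(K+\kappa)^d$. □

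Given $\xi^{t-1}$, grow a random scenario tree by drawing, at every node, $N$ independent successors from the conditional distribution. Let $\hat V_t$ result from (3) on this tree, with equal weights on successors.

**Proposition 3.2** *The functions $g_t$ and $V_t$ are Borel. For every $t$ and $\xi^{t-1}$, the function $\hat V_t$ is a $(2N\kappa)^D$-step function, and*
$$\mathbb E\,\|\hat V_t-V_t(\cdot,\xi^{t-1})\|\le(T+1-t)\,\eta_N,\qquad\eta_N:=6\sqrt{dD\ln(2N\kappa)/N}.$$

**Proof:** Put $K_{T+1}:=0$ and $K_t:=N\kappa(K_{t+1}+\kappa)^d$. By Lemma 3.1, $\hat V_t$ is a $K_t$-step function. From $K_t+\kappa\le2N\kappa(K_{t+1}+\kappa)^d$ we obtain $K_t\le K:=(2N\kappa)^D$ for all $t\ge1$.

The remaining assertions follow by backward induction, simultaneously for all $N$. They are trivial for $V_{T+1}$. Write $\hat V_t=\frac1N\sum_jG(\cdot,\omega_j)$, where $\omega_j$ consists of the $j$-th successor and its subtree, and $G(\cdot,\omega)=\mathcal B_{t,\xi_t}\hat V_{t+1}$. The $\omega_j$ are i.i.d. The function $G$ is semialgebraic in $(x,\omega)$, hence Borel.

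The vector $(G(x,\omega_j))_j$ is determined by $K_t$ signs, so it takes at most $(2K+1)^d\le K^{4d}/2$ values. Proposition 2.2(i) gives
$$\mathbb E\,\|\hat V_t-\mathbb E\,G(\cdot,\omega)\|\le\eta_N.$$
Nonexpansiveness and the induction hypothesis give
$$\mathbb E\,\big[\,\|G(\cdot,\omega)-g_t(\cdot,\xi^t)\|\ \big|\ \xi^t\big]\le(T-t)\eta_N.$$
As $N\to\infty$, this exhibits $g_t$ as a uniform limit of the Borel functions $\mathbb E[G(x,\omega)\mid\xi^t]$. Thus $g_t$ and $V_t$ are Borel. Integrating over $\xi_t$ yields $\|\mathbb E\,G(\cdot,\omega)-V_t(\cdot,\xi^{t-1})\|\le(T-t)\eta_N$, and the triangle inequality completes the induction. □

For $u\in(0,1]$ choose $N=\lceil2\kappa(36T^2dD)^2u^{-4}\rceil$. Since $\ln z\le\sqrt z$, we have $T\eta_N\le u$. Also $2N\kappa\le(\Lambda/u)^4$. Some tree has error at most the expected error. Using such trees for $V_t$ and $V_{t+1}$, and applying $\mathcal B_{t,\xi_t}$ in the second case, we obtain

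**Conclusion 3.3** *For every data process and every $u\in(0,1]$, each of the functions $V_t(\cdot,\xi^{t-1})$ and $g_t(\cdot,\xi^t)$ is within uniform distance $u$ of a $(\Lambda/u)^{4D}$-step function.*

**Remark 3.4** Continuity can fail even for two stages, linear recourse and a density. If $h$ is standard normal, then $\mathbb P(x+\max\{h,0\}>0)$ equals $1/2$ at $x=0$ and $1$ for $x>0$. The density criterion in [23, Conclusion 3.3] therefore needs an additional hypothesis. We do not use that criterion.

## 4 Sampling

From now on the stages are independent. Then $V_t$ depends only on $x$, and $g_t$ only on $(x,\xi_t)$.

### 4.1 Linear Mixed-Integer Recourse

Conclusion 3.3 provides approximations at all scales. This removes the factor $\ln N$ from the sampling error.

**Lemma 4.1** *In the setting of Proposition 2.2, suppose that for every $\omega$ and $u\in(0,1]$ the function $G(\cdot,\omega)$ is within $u$ of a $(\Lambda/u)^{4D}$-step function. Then $\mathbb E\Delta\le C\sqrt{dD\ln\Lambda/N}$.*

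**Proof:** Fix the sample and put $K=(\Lambda/u)^{4D}$. Consider $\mathcal N\ge2$ vectors in $\mathcal V$ with pairwise distances above $3u$. Replace each $G(\cdot,\omega_j)$ by its step approximation. The distances remain above $u$, so any two of the new vectors differ in more than $u^2N$ coordinates.

Draw $k=\lceil2u^{-2}\ln\mathcal N\rceil$ coordinates independently and uniformly. The probability that some pair agrees on all of them is at most $\binom{\mathcal N}2(1-u^2)^k<1$. Hence some $k$ coordinates distinguish all the vectors, and Proposition 2.1(i) gives $\mathcal N\le(2kK+1)^d$. Using $k\le4u^{-2}\ln\mathcal N$ we get
$$\mathcal N^{1/d}\le12dKu^{-2}\ln\big(\mathcal N^{1/d}\big)\le12dKu^{-2}\mathcal N^{1/(2d)}.$$
Therefore $\ln\mathcal N\le2d\ln(12dKu^{-2})\le12dD\ln(\Lambda/u)$. Now apply Proposition 2.2(ii). □

The rule we analyse is sample average approximation, with its policy extended to data that were not sampled.

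**Algorithm 4.2**

**Step 1** *(Sampling): Let $\hat\mu_t$ be the empirical law of the $N$ observations of $\xi_t$.*

**Step 2** *(Recursion): Put $\hat V_{T+1}=0$. For $t=T,\dots,1$ put $\hat g_t(\cdot,\xi_t)=\mathcal B_{t,\xi_t}\hat V_{t+1}$ and $\hat V_t=\int\hat g_t(\cdot,\xi_t)\,\hat\mu_t(d\xi_t)$.*

**Step 3** *(Policy): After observing $\xi_t$, let $\hat x_t$ minimize $\hat V_{t+1}$ subject to $(\hat x_{t-1},\hat x_t)\in\Gamma_t(\xi_t)$. If no such state exists, choose $\hat x_t=0$.*

The minimum is attained because $\hat V_{t+1}$ takes finitely many values. It can be selected semialgebraically, hence measurably.

**Theorem 4.3** *For every model (1) and arbitrary independent laws $\mu_1,\dots,\mu_T$, Algorithm 4.2 satisfies*
$$\mathbb E\max_t\|\hat V_t-V_t\|\le CT\sqrt{\frac{dD\ln\Lambda}N},\qquad\mathbb E\,Q(\hat x)-Q^*\le CT\sqrt{\frac{dD\ln\Lambda}N}.$$

**Proof:** Put $\Delta_t:=\|\int\hat g_t(\cdot,\xi_t)\,(\hat\mu_t-\mu_t)(d\xi_t)\|$ and condition on the observations of the stages after $t$. Then $\hat g_t$ is fixed. It is the function $g_t$ of a process whose later laws are empirical, so Conclusion 3.3 applies to it. The observations of stage $t$ are still i.i.d. with law $\mu_t$. Lemma 4.1 gives $\mathbb E\Delta_t\le C\sqrt{dD\ln\Lambda/N}$.

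Nonexpansiveness yields $\|\hat V_t-V_t\|\le\|\hat V_{t+1}-V_{t+1}\|+\Delta_t$, which proves the first assertion.

Let $U_t(x)$ be the true probability that the policy fails in one of the stages $t,\dots,T$ when started from $x_{t-1}=x$. Given $\xi_t$, compare the conditional failure probability with $\hat g_t(x,\xi_t)$. Either both equal one, or they equal $U_{t+1}(\hat x_t)$ and $\hat V_{t+1}(\hat x_t)$, respectively. Thus $\|U_t-\hat V_t\|\le\|U_{t+1}-\hat V_{t+1}\|+\Delta_t$. It follows that
$$Q(\hat x)-Q^*=U_1(x_0)-V_1(x_0)\le2\sum_t\Delta_t.\qquad\square$$

For $d=1$ we have $D=T+1$, and the sample size is polynomial in $T$. We now show that for $d\ge2$ the factor $D$ is unavoidable.

### 4.2 Linear Recourse

The construction asks the policy to split a large number into $d$ digits. A random combination of these digits is a much smaller number, which is split in turn. The last number must equal a random integer. No digit is required to be integral, but a large prime in the denominator of the first number is unlikely to disappear along the way.

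Fix integers $d\ge2$ and $n\ge1$ and a power of two $H\ge2$. Let $\bar d$ and $R_k$ be the least powers of two with $\bar d\ge d$ and $R_k\ge H(k+1)^2$. Then $R_k\le4^kH$ and $\sum_{k\ge1}1/R_k<1/H$. Define
$$P_0:=2^9(\bar dH)^2,\qquad M_k:=\frac{P_{k-1}}{\bar dR_k},\qquad P_k:=M_k^d,\qquad q:=\frac1{P_0}.\tag{5}$$
Induction gives
$$M_k\ge2^{d^{k-1}}4^{k+2}\bar dH,\qquad P_k\ge2^{d^k}(4^{k+2}\bar dH)^2.\tag{6}$$
In particular, the $M_k$ and $P_k$ are integers, being powers of two. Let $\mathcal O$ be the ring of rational numbers whose reduced denominators have no prime factor above $R_n$.

**Lemma 4.4** *(i) Let $k\le n$, and let $r_1,r_2,\dots$ be independent and uniform on $\{1,\dots,R_k\}$. If finitely many reals $a_i$ are not all in $\mathcal O$, then $\mathbb P(\sum_ir_ia_i\in\mathcal O)\le1/R_k$. The same holds with $\{0\}$ in place of $\mathcal O$.*

*(ii) For $w\in\mathbb R$ and a prime $\ell>R_n$, the integers $b$ with $(w+b)/\ell\in\mathcal O$ lie in at most one residue class modulo $\ell$.*

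*(iii) There are $L\ge d^n/(2\log_2(16Hd^n))$ distinct primes $\ell_1,\dots,\ell_L$ in $(R_n,16Hd^n]$ whose product is less than $P_n$.*

**Proof:** (i) Let $a_i\notin\mathcal O$ and fix all multipliers except $r_i$. If two values of $r_i$ put the sum into $\mathcal O$, their difference times $a_i$ lies in $\mathcal O$. This is impossible, since the difference is invertible in $\mathcal O$. The case of $\{0\}$ is the same.

(ii) If $(b-b')/\ell\in\mathcal O$, then $\ell$ divides $b-b'$.

(iii) Put $X=8Hd^n$, so that $R_n<2H(n+1)^2\le X$. By Proposition 2.3(i) we can select $L=\lceil d^n/(2\log_22X)\rceil$ primes in $(X,2X]$. Their product is at most $2X\cdot2^{d^n/2}\le32H\,2^{d^n}$, which is less than $P_n$ by (6). □

**Theorem 4.5** *Let $d\ge2$ and $T\ge4$. There is a model with $d$ continuous state variables, no local variables and at most two equations per stage, such that for $0<\varepsilon\le2^{-18}d^{-2}$ every rule satisfying (4) needs*
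$$N\ge2^{-38}\,\frac{d^{\,T-8}}{T\,\varepsilon^2}.$$
*This holds even if all laws have finite support and only $\mu_2$ is unknown.*

**Proof:** Take $H=2$ and $n=T-3$. Then $q>2^{-13}d^{-2}$.

*The model.* The data consist of the following independent objects: a pair $(\ell,b)$, a fair bit $\chi$, vectors $r^k$ uniform on $\{1,\dots,R_k\}^d$, and $\rho$ uniform on $\{0,\dots,P_0-1\}$. For $a^k\in\mathbb R^d$ abbreviate $z_{k-1}:=\sum_{i=1}^dr^k_ia^k_i$. The stages are as follows, with unused state coordinates left free.

| Stage | Observation | State | Equations |
|---|---|---|---|
| $1$ | none | $w$ | none |
| $2$ | $(\ell,b)$ | $(z_n,f)$ | $\ell z_n=w+b+f$ |
| $3$ | $\chi$ | $a^n$ | $\chi f=0,\quad\sum_iM_n^{i-1}a^n_i=z_n$ |
| $T-k$, for $n>k\ge1$ | $r^{k+1}$ | $a^k$ | $\sum_iM_k^{i-1}a^k_i=z_k$ |
| $T$ | $(r^1,\rho)$ | none | $z_0=\rho$ |

Put $\gamma=16\varepsilon/q\le1/2$. For $\theta\in\{0,1\}^L$ define the law of $(\ell,b)$ as follows. Choose $\ell=\ell_i$ uniformly among the primes of Lemma 4.4(iii). Let $b=\theta_i$ with probability $(1+\gamma)/2$, and $b=1-\theta_i$ otherwise.

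*A good policy.* Suppose that $z_k$ is an integer in $[0,P_k)$ and choose for $a^k$ its digits in base $M_k$. Then $z_{k-1}$ is an integer with $0\le z_{k-1}<\bar dR_kM_k=P_{k-1}$. Starting from an integer $z_n\in[0,P_n)$, all splitting equations can therefore be satisfied, and the last equation then holds with probability $q$.

By the Chinese remainder theorem there is an integer $w_\theta\in[0,P_n)$ such that $\ell_i$ divides $w_\theta+\theta_i$ for every $i$. Choose $w=w_\theta$. If $b=\theta_i$, take $f=0$ and $z_n=(w+b)/\ell$, which succeeds with probability $q$. Otherwise take $z_n=0$ and $f=-(w+b)$, which succeeds with probability at least $q/2$. Hence
$$1-Q^*\ge\frac q2+\frac q2\cdot\frac{1+\gamma}2.\tag{7}$$

*An arbitrary policy.* Condition on $(\ell,b)$. Let $E$ be the event that all equations before stage $T$ hold and $z_0\in\mathcal O$. Success requires $E$ and $\rho=z_0$. Since $\rho$ is independent of $E$ and $z_0$, the success probability is at most $q\,\mathbb P(E)$.

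We claim that $\mathbb P(E)\le1/2$ whenever $(w+b)/\ell\notin\mathcal O$. If $f\ne0$, the equation $\chi f=0$ shows this. If $f=0$, the second stage forces $z_n\notin\mathcal O$. On $E$ there is then some $k$ with $z_k\notin\mathcal O$ and $z_{k-1}\in\mathcal O$. When $z_k\notin\mathcal O$, the splitting equation forces some $a_i^k\notin\mathcal O$, and $r^k$ is drawn after $a^k$ is chosen. By Lemma 4.4(i), $\mathbb P(E)\le\sum_k1/R_k<1/2$.

Define $\beta_i(w)=1$ if $(w+1)/\ell_i\in\mathcal O$, and $\beta_i(w)=0$ otherwise. By Lemma 4.4(ii), $b\ne\beta_i(w)$ implies $(w+b)/\ell_i\notin\mathcal O$. The conditional success probability is thus at most $q$ if $b=\beta_i(w)$ and at most $q/2$ otherwise. Comparison with (7) gives
$$Q(x)-Q^*\ge\frac{q\gamma}{2L}\,\big|\{i:\beta_i(w)\ne\theta_i\}\big|.\tag{8}$$

*The sample size.* We use Assouad's argument ([27], Chapter 2). If $\theta$ and $\theta'$ differ only in coordinate $i$, the Kullback–Leibler divergence between the laws of the samples is
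$$\frac NL\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac{4N\gamma^2}L.$$
Suppose that $N\le L/(8\gamma^2)$. By Pinsker's inequality the total variation distance is at most $1/2$. The first-stage decision $w$ depends only on the samples and the randomization of the rule. So for uniformly random $\theta$ we have $\mathbb P(\beta_i(w)\ne\theta_i)\ge1/4$ for each $i$. By (8), some $\theta$ has $\mathbb E\,Q(\hat x)-Q^*\ge q\gamma/8=2\varepsilon$.

Consequently (4) requires $N>Lq^2/(2^{11}\varepsilon^2)$. Finally $\log_2(32d^n)\le Td$, so $L\ge d^{T-4}/(2T)$. □

For $d\ge2$ we have $D\le2d^T$ and $\ln\Lambda\le C(T\ln d+\ln\kappa)$. Two equations amount to $s=4$ rows. Theorems 4.3 and 4.5 therefore give our main result.

**Conclusion 4.6** *For $d\ge2$, $T\ge4$, $\kappa\ge16$ and $0<\varepsilon\le2^{-18}d^{-2}$,*
$$\frac{c}{T\,d^{8}}\cdot\frac{d^{\,T}}{\varepsilon^2}\ \le\ N^*(d,T,\kappa,\varepsilon)\ \le\ C\,T^2d\,(T\ln d+\ln\kappa)\cdot\frac{d^{\,T}}{\varepsilon^2}.$$

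**Remark 4.7** (i) The good policies above are bounded. The lower bound therefore persists if all states are confined to a large box, as in the compactness assumption of [23].

(ii) The doubly exponential number of affine functions in Conclusion 3.3 is necessary. The value $g_2(w_\theta,(\ell_i,0))$ equals $1-q$ if $\theta_i=0$ and is at least $1-q/2$ otherwise. If these $L$ functions of the state are within $q/5$ of $K$-step functions, Proposition 2.1(i) forces $(2LK+1)^d\ge2^L$.

(iii) Finiteness of $Y_t$ cannot be dropped. In the two-stage model $\ell y=w+b$, $y\in\mathbb Z$, the same Assouad argument applies with arbitrarily many primes. No finite sample size then suffices for small $\varepsilon$.

## 5 Extension to Short Coefficients

The numbers $M_k$ have exponentially many digits, and the success probabilities in Theorem 4.5 are small. We now remove both features at the cost of a smaller exponential rate. Products with $M_k$ will be supplied by the policy and checked by random combination. A failed final test will leave a nonzero residual, which serves as the unit for another attempt.

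Use the numbers (5) and Lemma 4.4 with $d=2$, so that $P_k=M_k^2$ and $P_{k-1}=2R_kM_k$. The model itself has seven state variables, all restricted to $[-1,1]$. Let $\nu$ be a distribution on pairs of integers $(\ell,b)$ with $0\le b<\ell$.

A *block* starts from a state $(e,\bar w)$ and has $n+1$ stages. In its first $n$ stages, indexed by $k=n,\dots,1$, the state is
$$(e,\ a^k_1,a^k_2,a^k_3,\ v^k_0,v^k_1,v^k_2).$$
The component $e$ is copied by an equation, and we require
$$a^k_2+a^k_3=z_k,\qquad v^k_0=u_k,\qquad v^k_2=u'_k.\tag{9}$$
For $k=n$, (9) merely defines $z_n,u_n,u'_n$. That stage observes $(\ell,b)\sim\nu$ and requires
$$u_n=e,\qquad\ell z_n=\bar w+b\,u'_n.\tag{10}$$
The stage following index $k$ observes fresh independent $r_1,\dots,r_5$, uniform on $\{1,\dots,R_k\}$. They define the linear expressions
$$z_{k-1}=\frac{r_1a^k_1+r_2a^k_2}{2R_k},\qquad u_{k-1}=\frac{r_3a^k_1+r_4v^k_0+r_5v^k_1}{4R_k},\qquad u'_{k-1}=\frac{r_3a^k_3+r_4v^k_1+r_5v^k_2}{8R_k^2}.$$
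The last stage of the block also observes independent $\rho$ and $\tau$, uniform on $\{0,\dots,P_0-1\}$ and $\{1,\dots,HP_0\}$. Its state is $(e^+,\bar w^+)$, where $\bar w^+$ is chosen freely in $[-1,1]$ and
$$e^+=z_0-q\rho e+\tau(u'_0-qu_0).\tag{11}$$

The full model begins with a stage that sets $e=1$ and chooses $\bar w$. Then come $J$ blocks with independent data, and the last block must end with $e^+=0$. There are $1+J(n+1)$ stages. Taking for $\xi_t$ the list of random coefficients of stage $t$ puts the model into the form (1).

The numbers $M_k$ do not occur in the constraints. They enter through the identities
$$P_{k-1}z_{k-1}=r_1M_ka^k_1+r_2M_ka^k_2,\tag{12}$$
$$4R_k(P_{k-1}u'_{k-1}-u_{k-1})=r_3(M_ka^k_3-a^k_1)+r_4(M_kv^k_1-v^k_0)+r_5(M_kv^k_2-v^k_1).\tag{13}$$

**Lemma 5.1** *(i) If an integer $w\in[0,P_n)$ satisfies $\nu(\ell\text{ divides }w+b)\ge p$, then $Q^*\le(1-qp)^J$.*

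*(ii) For any policy, possibly randomized, let $E_j$ be the event that in block $j$ we have $e\ne0$ and $(P_n\bar w/e+b)/\ell\in\mathcal O$. Then the success probability is at most*
$$q\sum_{j=1}^J\Big(\mathbb P(E_j)+\frac2H\Big).$$

**Proof:** (i) Once $e=0$, choose all variables zero. For $e\ne0$, write $Z_k=P_kz_k/e$ and start the block with
$$\bar w=ew/P_n,\qquad u_n=e,\qquad u'_n=e/P_n,\qquad Z_n=(w+b)/\ell.$$
This satisfies (10). We maintain the conditions $Z_k\in[0,P_k)$, $u_k/e\in[0,1]$ and $P_ku'_k=u_k$, which hold for $k=n$.

Write $Z_k=F_1+M_kF_2$ with $F_2=\lfloor Z_k/M_k\rfloor$, so that $F_1,F_2\in[0,M_k)$. Choose
$$a^k_1=\frac{eF_1}{M_k},\qquad a^k_2=\frac{eF_2}{M_k},\qquad a^k_3=\frac{a^k_1}{M_k},\qquad v^k_i=\frac{u_k}{M_k^i}\quad(i=0,1,2).$$
Then (9) holds, and all states have absolute value at most $|e|$. The three conditions pass to $k-1$ by (12), (13) and the definition of $u_{k-1}$. Moreover, $Z_{k-1}=r_1F_1+r_2F_2$ is an integer whenever $Z_k$ is.

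At the end, $e^+=qe(Z_0-\rho)$, so $|e^+|\le|e|\le1$. If $\ell$ divides $w+b$, then $e^+=0$ with probability $q$. Each block therefore produces zero with conditional probability at least $qp$.

(ii) On a successful path all equations hold, and some block has $e\ne0$ and $e^+=0$. Fix a block $j$ and consider only paths on which $e\ne0$ and the equations imposed so far hold. Call level $k$ *correct* if
$$P_ku'_k=u_k\quad\text{and}\quad P_kz_k/e\in\mathcal O.$$
By (10), correctness of level $n$ implies $E_j$.

Suppose that level $k\ge1$ is incorrect. We show that level $k-1$ is correct with conditional probability at most $1/R_k$. If one of the three brackets on the right of (13) is nonzero, this follows from Lemma 4.4(i). Otherwise (9) gives $P_ku'_k=u_k$. Incorrectness then means that
$$\frac{P_kz_k}e=\frac{M_ka_1^k}e+M_k\,\frac{M_ka_2^k}e\notin\mathcal O.$$
So one of $M_ka^k_1/e$ and $M_ka^k_2/e$ lies outside $\mathcal O$, and Lemma 4.4(i) applies to (12). Summing over $k$, the probability of reaching a correct level $0$ is at most $\mathbb P(E_j)+1/H$.

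Now condition on everything in and before the block except $\rho$ and $\tau$. If $u'_0\ne qu_0$, then for each $\rho$ at most one $\tau$ makes (11) vanish. This has probability at most $q/H$. If $u'_0=qu_0$, then $e^+=0$ means $P_0z_0/e=\rho$. This requires level $0$ to be correct and has probability at most $q$. Adding the two cases and summing over $j$ proves (ii). □

**Theorem 5.2** *For every $\delta\in(0,1/2)$ there is $c_\delta>0$ such that the following holds for all large $T$. There is a $T$-stage model with seven continuous state variables in $[-1,1]$, no local variables and a bounded number of rows per stage, together with a family of finitely supported stagewise independent laws, such that*

*(i) all realized coefficients are rational numbers with $O(T)$ bits,*

*(ii) $Q^*\le\delta$ for every member of the family,*

*(iii) every rule with $N\le2^{c_\delta T}$ has $\mathbb E\,Q(\hat x)\ge1-\delta$ for some member.*

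**Proof:** Put $\lambda=1+\ln(1/\delta)$. Choose a power of two $H\ge4\lambda/\delta$ and let $J=\lceil P_0\ln(1/\delta)\rceil$. These numbers depend only on $\delta$, and $qJ\le\lambda$. Take $n=\lfloor(T-1)/J\rfloor-1$ and add idle stages to reach the horizon $T$.

For residues $\theta_i\in\{0,\dots,\ell_i-1\}$, let $\nu_\theta$ be uniform on the pairs $(\ell_i,\theta_i)$, $i=1,\dots,L$. Assertion (i) follows from $\ell_i\le16H2^n$ and $R_n<2H(n+1)^2$. The Chinese remainder theorem and Lemma 5.1(i) with $p=1$ give (ii).

Draw the $\theta_i$ independently and uniformly. When $e$ and $\bar w$ are fixed for block $j$, the samples and the earlier blocks have revealed at most $J(N+1)$ of the pairs. Given this information, the other residues remain uniform. By Lemma 4.4(ii) and $\ell_i>H$,
$$\mathbb P(E_j)\le\frac{J(N+1)}L+\frac1H.$$
If $J(N+1)\le L/H$, Lemma 5.1(ii) bounds the success probability, averaged over $\theta$ and the samples, by $4\lambda/H\le\delta$. By Lemma 4.4(iii) this condition holds for $N\le2^{T/(2J)}$ and large $T$. □

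**Remark 5.3** *(random right-hand sides)* For $\beta\in\{0,1\}$ and $|x|\le1$,
$$y'=\beta x\quad\Longleftrightarrow\quad|y'|\le\beta,\quad|y'-x|\le1-\beta.\tag{14}$$
Write the random integers $\ell,b,r_i,\tau r_i,\rho$ in binary and apply (14) to each digit. This moves all randomness to the right-hand side, at the cost of $O(T)$ continuous local variables and rows per stage. Thus the bounds of Theorem 5.2 also hold with deterministic matrices.

The same blocks yield a computational lower bound. We use the scaled-up PCP theorem ([3, 4], see [2], Chapter 11) in the following form. For every language in NEXP and every $\sigma>0$ there are a constant $S$ and a randomized polynomial-time verifier that reads $S$ distinct, nonadaptively chosen bits of a proof. The proof has length $2^m$, with $m$ polynomial in the input length. For inputs in the language, some proof is always accepted. For other inputs, every proof is accepted with probability at most $\sigma$.

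**Theorem 5.4** *Fix a rational $\delta\in(0,1/2)$. Consider explicitly given rational models with linear recourse, seven state variables in $[-1,1]$, deterministic matrices, and vectors $\xi_t$ of independent fair bits. The horizon and the numbers of bits, rows and local variables are part of the input. Deciding whether $Q^*\le\delta$ is NEXP-complete. It remains NEXP-hard under the promise that $Q^*\le\delta$ or $Q^*\ge1-\delta$.*

**Proof:** For membership, guess a set of scenarios of probability at least $1-\delta$. Existence of a nonanticipative policy succeeding on this set is a linear feasibility problem of exponential size.

For hardness, put $\lambda=1+\ln(1/\delta)$ and take a verifier with $\sigma=\delta/(8\lambda)$. Choose a power of two $H\ge2^S/\sigma$, and put
$$J=\lceil2^{S+1}P_0\ln(1/\delta)\rceil,\qquad n=5m+2.$$
We may assume that $m$ is large, so that $R_n<2^{5m}$. To the proof position $i\in\{0,\dots,2^m-1\}$ assign the interval
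$$I_i=\big[(2^m+i)2^{4m},\ (2^m+i+1)2^{4m}\big).$$
By Proposition 2.3(ii), a fraction at least $c/m$ of its integers are prime.

*The distribution $\nu$.* Run the verifier to obtain positions $i_1,\dots,i_S$, and draw independent fair bits $\beta_1,\dots,\beta_S$ as answers. For each $j$, draw $m^2$ uniform integers from $I_{i_j}$ and let $p_j$ be the first prime among them. For large $m$, all $S$ searches succeed with probability at least $1/2$.

If they succeed and the verifier accepts the answers, output $\ell=\prod_jp_j$ and the residue $b$ with $b\equiv\beta_j\pmod{p_j}$ for all $j$. Otherwise output a *default pair*, consisting of the least prime above $R_n$ and a fresh uniform $b\in\{0,\dots,H-1\}$.

This procedure runs in polynomial time ([1]). It is therefore computed from fair bits by a circuit of NOT and AND gates that can be constructed in polynomial time. Introduce a continuous local variable for each gate. Negation is linear, and conjunction is expressed by (14), so all gate values are forced. A further use of (14) multiplies states by the output digits. Together with Remark 5.3, this gives a model of the required form and of polynomial size. The policy now also sees the input bits of the circuit. They are independent of all later data, so Lemma 5.1 still applies.

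*Inputs in the language.* Let $(\pi_i)$ be a proof that is always accepted. By Proposition 2.3(i), the product of all primes in the intervals is at most $4^{2^{5m+1}}=2^{2^n}<P_n$. Hence there is an integer $w\in[0,P_n)$ such that, for every $i$, every prime in $I_i$ divides $w+\pi_i$. With probability at least $2^{-S-1}$ the searches succeed and the answers agree with the proof. In that case $\ell$ divides $w+b$. Lemma 5.1(i) gives $Q^*\le\delta$.

*Other inputs.* Fix any real $w$. For a prime $p>R_n$ put $\beta(p)=1$ if $(w+1)/p\in\mathcal O$, and $\beta(p)=0$ otherwise. Suppose that a non-default pair has $(w+b)/\ell\in\mathcal O$. Multiplication by $\ell/p_j$ shows that $(w+\beta_j)/p_j\in\mathcal O$. By Lemma 4.4(ii), $\beta_j=\beta(p_j)$ for all $j$.

Given the verifier's coins and the success of the searches, the $p_j$ are independent uniform primes from their intervals. So the values $\beta(p_j)$ are distributed like the answers of a random proof, obtained by choosing an independent uniform prime $p\in I_i$ for each position $i$ and entering $\beta(p)$. That proof is accepted with probability at most $\sigma$. The independent bits $\beta_j$ match its answers with probability $2^{-S}$. Default pairs contribute at most $1/H$, again by Lemma 4.4(ii). Therefore
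$$\nu\big((w+b)/\ell\in\mathcal O\big)\le2^{-S}\sigma+1/H\qquad\text{for every }w\in\mathbb R.$$
In each block, $P_n\bar w/e$ is fixed before $(\ell,b)$ is drawn. Lemma 5.1(ii) now bounds the success probability of every policy by
$$qJ\,(2^{-S}\sigma+3/H)\le2^{S+1}\lambda\cdot4\cdot2^{-S}\sigma=\delta.\qquad\square$$

Since $\mathrm P\ne\mathrm{NEXP}$, no deterministic polynomial-time algorithm approximates $Q^*$ for these models within any fixed additive error below $1/2$. No unproved complexity assumption is involved.

**Remark 5.5** *(tolerances)* Let the states lie in $[-1,1]^d$, let the rows of $(A_t,B_t)$ have $\ell_1$-norm at most $\bar A$, and allow the computed policy to violate each row by $\eta>0$. Rounding the states of any policy to a grid of mesh $\eta/\bar A$ stays within this tolerance. Hence the relaxed model on the grid has optimal value at most $Q^*$. Repeat the proof of Theorem 4.3 for that model, using Proposition 2.2(i) on the grid. Then
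$$N=O\big(T^2d\,\ln(2+\bar A/\eta)\,\varepsilon^{-2}\big)$$
observations give a policy whose expected relaxed failure probability is at most $Q^*+\varepsilon$. Related relaxations for chance constraints appear in [20]. The exponential sample size thus arises when exact feasibility, or exponentially many digits of accuracy, is demanded.

Two quantitative questions remain. The polynomial factors in Conclusion 4.6 do not match. Also, the base $d$ is attained here only with long coefficients, and we do not know the exact exponential rate for coefficients of polynomial length.
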